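\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\par\smallskip\noindent[{\bf #1}]}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title{\sf Optimal Responses of Robust Linear Followers in Bilevel Programs with Ball and Spectrahedral Uncertainty}
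\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which maps occur as the follower's optimal response in a bilevel program, when the follower solves a robust linear program and the leader only shifts its right-hand sides. Under box uncertainty, single-valued responses are piecewise affine. We show that under ball uncertainty they are exactly the locally bounded semialgebraic maps, and exactly the continuous ones if the follower's whole solution is unique. Under spectrahedral uncertainty every semialgebraic map occurs, and we characterize the set-valued responses as well. We then prove that a test on a single uncertain constraint decides whether a given uncertainty set, used together with balls, permits a single-valued response that is not locally bounded. No spectrahedron of dimension at most four does so, and one of dimension five does. All the followers constructed satisfy the Slater condition for every decision of the leader.

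\medskip
{\bf Key words.} Bilevel programming, robust optimization, spectrahedral uncertainty, inverse parametric optimization, semialgebraic functions.
\end{abstract}

\section{Introduction}

In a bilevel program a leader acts first and a follower reacts by solving an optimization problem \cite{Dempe}. The leader experiences that problem only through its solution map. When the follower's data are uncertain and are handled by robust optimization \cite{BEN}, the solution map depends on the shape of the uncertainty sets. It is therefore useful to know which kinds of behaviour each shape allows.

Chuong and Jeyakumar \cite{CJ} studied bilevel polynomial programs whose lower level is the robust linear program
\begin{equation}\label{Y}
Y(x):={\rm argmin}_{z\in\R^n}\{d^\top z\mid c_j^\top x+a_j(u_j)^\top z\le b_j(u_j),\ \forall u_j\in U_j,\ j=1,\ldots,q\}.
\end{equation}
Here $x\in\R^m$ is the leader's decision, the maps $a_j,b_j$ are affine, and the $U_j$ are nonempty compact spectrahedra. They considered boxes, balls and general spectrahedra. Their {\it lower-level Slater condition} (LSC) requires that, for each $x$, some $z$ satisfies all the inequalities strictly.

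We call \eqref{Y} a {\it follower} if (LSC) holds and $Y(x)\ne\emptyset$ for all $x\in\R^m$. A follower is {\it determinate} if every $Y(x)$ is a singleton. Its {\it response} is the map $x\mapsto\pi Y(x)$, where $\pi:\R^n\to\R^p$ selects the coordinates that matter to the leader. In this paper we ask: {\it which maps are responses, and how does the answer depend on the uncertainty sets?} Some unobserved coordinates must be allowed for a general answer, since $x\mapsto d^\top Y(x)$ is always convex.

With boxes, \eqref{Y} is an ordinary parametric linear program, and its single-valued responses are continuous and piecewise affine. Conversely, Hempel, Goulart and Lygeros \cite{HGL} obtained every continuous piecewise affine map as a linear image of the solution of such a program. Baes, Diehl and Necoara \cite{BDN} realized continuous maps by parametric convex programs, with no restriction on the convex data. Jin et al.\ \cite{Jin} approximated smooth maps by solutions of linear programs, and obtained exact products by letting the parameter enter the constraint matrix. Bolte, L\^e, Pauwels and Vaiter \cite{BLPV} represented every semialgebraic function by a polynomial bilevel program, and gave further results for lower levels that are convex in the follower's variable. Their lower-level objectives may depend polynomially on $x$. In \eqref{Y}, by contrast, the objective is fixed and linear, and the constraints are jointly convex in $(x,z)$. For the local behaviour of solutions of one-parameter semidefinite programs, see \cite{BHKM}.

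Our contributions are the following.
\begin{itemize}
\item {\bf Responses \& ball uncertainty.} A map $\R^m\to\R^p$ is a response under ball uncertainty if and only if it is semialgebraic and locally bounded. It is the response of a determinate follower if and only if it is semialgebraic and continuous (Theorem~\ref{ball}). Two-dimensional discs suffice. We also characterize the compact-valued responses (Theorem~\ref{ballset}).

\item {\bf Responses \& spectrahedral uncertainty.} A map with nonempty set values is a response if and only if its graph is semialgebraic and its values have semidefinite representations of uniformly bounded size (Theorem~\ref{spec}). No continuity or boundedness condition links the values at different points.

\item {\bf An exact test on the uncertainty set.} For any family of uncertainty sets containing the disc, the single-valued responses are either the locally bounded semialgebraic maps or all semialgebraic maps. The first case holds precisely when each member passes a test involving one uncertain constraint (Theorem~\ref{dich}). The least dimension of a spectrahedron failing the test is five (Proposition~\ref{suff} and Example~\ref{five}).
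\end{itemize}

The paper is arranged as follows. Section 2 derives the restrictions that responses must obey. Section 3 encodes semialgebraic functions by conic systems. Section 4 turns these systems into followers with ball uncertainty, and Section 5 treats spectrahedral uncertainty. The Appendix deals with spectrahedra of dimension at most four.

\section{Lower Level LPs \& Locally Bounded Responses}

In this section we show that a bound for programs with one uncertain constraint carries over to programs with many.

We begin with notation. For a nonempty compact spectrahedron $U\subset\R^s$, put
$$K_U:=\Big\{k\in\R^{s+1}\ \Big|\ k_0+\sum_{i=1}^su^ik_i\ge0,\ \forall u\in U\Big\}.$$
This is a closed convex cone with interior point ${\bf e}:=(1,0,\ldots,0)$. Collecting the coefficients of $a_j(\cdot)$ and $b_j(\cdot)$ in a matrix $A_j$ and a vector $b_j$, the $j$th constraint of \eqref{Y} reads $b_j-(c_j^\top x){\bf e}-A_jz\in K_{U_j}$. An ordinary linear inequality is a robust constraint for any $U$, with data independent of $u$.

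Two special cases will be used often. First, let
$$Q:=\{(w,z,t)\in\R^3\mid w\ge0,\ t\ge0,\ z^2\le wt\}.$$
Then $(w,z,t)\in Q$ if and only if $(w+t,2z,w-t)\in K_U$ for the unit disc $U\subset\R^2$. Second, a symmetric $N\times N$ matrix $M$ satisfies $M\succeq0$ if and only if $\tr(MZ)\ge0$ for all $Z$ in the compact spectrahedron $\Delta_N:=\{Z\succeq0\mid\tr Z=1\}$.

Passing to coordinates on the affine hull of $U$ transforms the data of a constraint by a fixed linear map. We may thus assume, when convenient, that $0\in{\rm int}\,U$, and then that $U=\{u\mid I+\sum_iu^iM_i\succeq0\}$ (see \cite{RG}). In this normal form,
\begin{equation}\label{KU}
K_U=\{(\tr Z,\tr(M_1Z),\ldots,\tr(M_sZ))\mid Z\succeq0\}.
\end{equation}
Indeed, the right side is a closed convex cone. Its dual is $\{\lambda\mid\lambda_0I+\sum_i\lambda_iM_i\succeq0\}$, which equals $\R_+(\{1\}\times U)$ because $U$ is bounded.

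Besides the Tarski--Seidenberg theorem, we need three standard facts.

\begin{Lemma}\label{sa}{\rm (Semialgebraic tools, see \cite{BCR,vdD})}

{\rm (i)} A set-valued map with semialgebraic graph and nonempty values has a semialgebraic selection.

{\rm (ii)} A semialgebraic map $z:[1,\infty)\to\R^n$ satisfies $z(\tau)=\sum_{i=1}^l\tau^{\alpha_i}\rho_i+O(1)$ as $\tau\to\infty$, for some $l\ge0$, $\rho_i\in\R^n$ and $\alpha_1>\cdots>\alpha_l>0$.

{\rm (iii)} If $f,g$ are continuous semialgebraic functions on a compact set and $f$ vanishes wherever $g$ does, then $|f|\le C|g|^{1/N}$ for some $C>0$ and some power $N$ of two.
\end{Lemma}

\begin{Lemma}\label{basic}{\bf (Basic properties of a follower)}
The graph of $Y$ is semialgebraic and the optimal value $v(x)$ of \eqref{Y} is continuous. If the follower is determinate, then $Y$ is continuous.
\end{Lemma}
\pf The graph is defined by a first-order formula. The function $v$ is finite and convex on $\R^m$, hence continuous. Now let the follower be determinate, and suppose that $x_k\to x$ and $\|Y(x_k)-Y(x)\|\ge\epsilon>0$. Choose $\theta_k\in(0,1]$ so that $z_k:=(1-\theta_k)Y(x)+\theta_kY(x_k)$ is at distance $\epsilon$ from $Y(x)$. The point $z_k$ is feasible for the parameter $(1-\theta_k)x+\theta_kx_k\to x$, and $d^\top z_k\to v(x)$. A cluster point of $(z_k)$ is then a second element of $Y(x)$, a contradiction. \epf

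\begin{Definition}{\rm The set $U\subset\R^s$ is {\it value-bounded} if, for all $n$, $A\in\R^{(s+1)\times n}$ and $d\in\R^n$, there is $C>0$ such that $d^\top z\ge-C\|b\|$ whenever $b\in\R^{s+1}$ and $z$ is an optimal solution of
\begin{equation}\label{one}
\min_{z\in\R^n}\{d^\top z\mid b-Az\in K_U\}.
\end{equation}}
\end{Definition}

If $d=-A^\top\lambda$ for some $\lambda$ in the dual cone of $K_U$, the bound follows from weak duality. The generalized Farkas lemma of \cite{CJ} supplies such a multiplier under a closed cone condition. So the definition concerns exactly the programs that have solutions but no multipliers.

\begin{Theorem}\label{many}{\bf (From one uncertain constraint to many)}
Let $U_1,\ldots,U_q$ be value-bounded, and fix $A_1,\ldots,A_q$, $d$ and $R>0$. Then $d^\top z$ is bounded below over all $z$ that solve
\begin{equation}\label{several}
\min_{z\in\R^n}\{d^\top z\mid b_j-A_jz\in K_{U_j},\ j=1,\ldots,q\}
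\end{equation}
for some $b=(b_1,\ldots,b_q)$ with $\|b\|\le R$.
\end{Theorem}
\pf [{\bf An escaping curve of solutions}] Suppose not. By Lemma~\ref{sa}(i) there are semialgebraic maps $b(\tau),z(\tau)$, $\tau\ge1$, such that $\|b(\tau)\|\le R$, the point $z(\tau)$ is optimal for $b(\tau)$, and $d^\top z(\tau)\le-\tau$. Expand $z(\tau)$ as in Lemma~\ref{sa}(ii). There is a first index $\iota$ with $d^\top\rho_\iota\ne0$, and $d^\top\rho_\iota<0$. Put
$$K_j:=K_{U_j},\quad k_j(\tau):=b_j(\tau)-A_jz(\tau),\quad \eta_{ji}:=-A_j\rho_i,\quad V_{ji}:={\rm span}\{\eta_{j1},\ldots,\eta_{ji}\},$$
with $V_{j0}:=\{0\}$. Let $T_j(\tau):=K_j+\R k_j(\tau)$. This is the convex cone of all $\eta$ such that $k_j(\tau)+\epsilon\eta\in K_j$ for all small $\epsilon>0$.

\step{Using one constraint at a time} Fix $j$ and $i\le\iota$. The vector $\beta(\tau):=k_j(\tau)-\sum_{h\le i}\tau^{\alpha_h}\eta_{jh}$ is $o(\tau^{\alpha_i})$. Consider
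$$\min_{\sigma\in\R^i}\Big\{-\sigma_i\ \Big|\ \beta(\tau)+\sum_{h\le i}\sigma_h\eta_{jh}\in K_j\Big\}.$$
Its matrix and objective do not depend on $\tau$. The point with $\sigma_h=\tau^{\alpha_h}$ is feasible and has value $-\tau^{\alpha_i}$. Since $U_j$ is value-bounded, this point is not optimal for large $\tau$. A better point gives $k_j(\tau)+\epsilon\eta_{ji}\in K_j+V_{j,i-1}$ for some $\epsilon>0$. We can therefore fix one large $\tau$ such that, with $T_j:=T_j(\tau)$,
\begin{equation}\label{flag}
\eta_{ji}\in T_j+V_{j,i-1}\quad\mbox{for all } j \mbox{ and all } i\le\iota.
\end{equation}

\step{A common descent direction} Start with $\delta:=\rho_\iota$, so that $-A_j\delta\in T_j+V_{j,\iota-1}$ for all $j$. Suppose that $-A_j\delta\in T_j+V_{ji}$ for all $j$, where $1\le i<\iota$. Choose $\lambda_j\in\R$ with $-A_j\delta\in T_j+\lambda_j\eta_{ji}+V_{j,i-1}$, and take $t\ge\max_j|\lambda_j|$. By \eqref{flag},
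$$-A_j(\delta+t\rho_i)\in T_j+(\lambda_j+t)\eta_{ji}+V_{j,i-1}\subset T_j+V_{j,i-1}.$$
Replace $\delta$ by $\delta+t\rho_i$, which leaves $d^\top\delta$ unchanged, and repeat. We end with $-A_j\delta\in T_j$ for all $j$ and $d^\top\delta<0$. This contradicts the optimality of $z(\tau)$. \epf

\begin{Corollary}\label{locb}{\bf (Local boundedness of responses)}
If all uncertainty sets of a follower are value-bounded and its response has compact values, then the response is locally bounded.
\end{Corollary}
\pf For each observed coordinate $z_i$, both $z_i$ and $-z_i$ attain their minima on $Y(x)$. The set $Y(x)$ is given by the constraints of \eqref{Y} and $d^\top z\le v(x)$, which we regard as a robust constraint for $U_1$. By Lemma~\ref{basic}, the right-hand sides are bounded when $x$ is. Now apply Theorem~\ref{many}. \epf

\begin{Proposition}\label{suff}{\bf (Sufficiency for value-boundedness)}
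A compact spectrahedron $U$ is value-bounded if {\rm (i)} it is a polytope, {\rm (ii)} it is a ball, or {\rm (iii)} it has dimension at most four.
\end{Proposition}
\pf Write $K:=K_U$ and $V:={\rm range}\,A$. If \eqref{one} has a solution for some $b$, then $d\perp\ker A$, so $d=A^\top c$ for some $c$. With $k:=b-Az$ we have $d^\top z=c^\top b-c^\top k$. It thus suffices to find $C$ such that
\begin{equation}\label{h}
h(b):=\sup\{c^\top k\mid k\in K\cap(b+V)\}\le C\|b\|\quad\mbox{whenever the supremum is attained.}
\end{equation}
The function $h:K+V\to\R\cup\{+\infty\}$ is concave and positively homogeneous. On a relatively open convex cone contained in $K+V$, it is either identically $+\infty$ or finite. If it is finite there, it has an affine majorant, and hence a linear one by homogeneity. So \eqref{h} holds provided that
\begin{equation}\label{star}
K+V\mbox{ is a finite union of relatively open convex cones.}
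\end{equation}

(i) Here $K+V$ is polyhedral, and \eqref{star} holds.

(ii) We may take $K$ to be the second-order cone. If $K\cap V=\{0\}$, then $\|k\|\le C\,{\rm dist}(k,V)$ on $K$ for some $C$, which gives \eqref{h}. If $V$ meets ${\rm int}\,K$, then $K+V=\R^{s+1}$. Otherwise $V$ contains a boundary point $\rho\ne0$ of $K$ and lies in the tangent hyperplane $\{\lambda^\top k=0\}$ at $\rho$, where $\lambda^\top k\ge0$ on $K$. Since
\begin{equation}\label{tang}
K+\R\rho=\{k\mid\lambda^\top k>0\}\cup\R\rho,
\end{equation}
we get $K+V=\{\lambda^\top k>0\}\cup V$, and \eqref{star} holds again.

(iii) This is proved in the Appendix. \epf

\begin{Example}\label{five}{\bf (The importance of the dimension bound)} {\rm Put
$$H(g,t,w,z,\sigma):=\begin{pmatrix}1&g&w\\ g&t&z\\ w&z&\sigma\end{pmatrix}.$$
Then
\begin{equation}\label{H}
H(g,g^2,w,z,\sigma)\succeq0\mbox{ for some }\sigma\iff z=gw.
\end{equation}
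Indeed, the quadratic form vanishes at $(g,-1,0)$, so this vector must lie in the kernel. Conversely, $z=gw$ and $\sigma=w^2$ give a positive semidefinite matrix of rank one. Hence, for $0<g\le1$, the program $\min_{w,\sigma}\{-w\mid H(g,g^2,w,1,\sigma)\succeq0\}$ attains the value $-1/g$, although its constant terms are bounded. So the five-dimensional spectrahedron $\Delta_3$ is not value-bounded.}
\end{Example}

\section{Semialgebraic Functions by Conic Systems}

This section shows that a convex system can compute any bounded semialgebraic function, once it is given the arguments together with their squares.

A {\it conic system} is a finite list of conditions $(\ell_1,\ell_2,\ell_3)\in Q$, where the $\ell_i$ are affine in the variables. The conditions $(\ell,0,0)\in Q$ and $(0,\ell,0)\in Q$ express $\ell\ge0$ and $\ell=0$. Fix a compact semialgebraic set $D\subset\R^{m+1}$, and write $r^2:=(r_0^2,\ldots,r_m^2)$.

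\begin{Definition}{\rm A conic system in $(r,t,\zeta)$ {\it encodes} $g:D\to\R$ if, for each $r\in D$ and $t=r^2$, it has a solution $\zeta$, and every solution satisfies $\zeta_1=g(r)$ and $\zeta_2=g(r)^2$. We denote by $\cB$ the set of bounded semialgebraic functions that have an encoding. We denote by $\cA$ the set of continuous semialgebraic functions that have an encoding in which $\zeta$ is unique for each $r$.}
\end{Definition}

Clearly $\cA\subset\cB$. Below, $\cC$ stands for either class. When building a system we may use $g(r)$ and $g(r)^2$ for any $g\in\cC$, by including an encoding of $g$ in fresh variables.

\begin{Lemma}\label{mult}{\bf (Multiplication)}
For $g\in\R$ and $0\le w\le1$, the conditions
$$(w,z,t)\in Q,\qquad(1-w,\,g-z,\,g^2-t)\in Q$$
hold if and only if $z=gw$ and $t=g^2w$.
\end{Lemma}
\pf The linear form $(w,z,t)\mapsto g^2w-2gz+t$ is nonnegative on $Q$, and it vanishes on $Q$ only along the ray through $(1,g,g^2)$. The two triples add up to $(1,g,g^2)$, so both lie on this ray. The converse is immediate. \epf

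After an affine rescaling of $w$, the lemma gives the following rule.
\begin{itemize}
\item[(M)] If $g\in\cC$ and a variable $w$ is confined to a fixed bounded interval, then the product $g(r)w$ may be used in a conic system. The variables added by Lemma~\ref{mult} are determined by $r$ and $w$.
\end{itemize}
As $(g+h)^2=g^2+2gh+h^2$ and $(gh)^2=g(gh^2)$, it follows that $\cC$ is an algebra containing the polynomials.

\begin{Lemma}\label{pin}{\bf (Functions determined by linear inequalities)}
Let $F:D\to\R$ be bounded and semialgebraic, and continuous if $\cC=\cA$. Suppose that there are finitely many $a_i,b_i\in\cC$ such that, for each $r\in D$, the only solution of the inequalities $a_i(r)y\le b_i(r)$ is $y=F(r)$. Then $F\in\cC$.
\end{Lemma}
\pf After adding a constant to $F$ and adjusting the $b_i$, we may assume that $1\le F\le R$. Using (M), impose $0\le y\le R$, $0\le y'\le R^2$, $a_iy\le b_i$ and $a_iy'\le b_iy$. These conditions say that $y=F(r)$ and $y'/y=F(r)$. \epf

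We next extract roots. The {\it Bernstein coefficients} of a polynomial $P$ of degree at most $\nu$ are the numbers $\gamma_i$ with $P(\theta)=\sum_{i=0}^\nu\binom{\nu}{i}\gamma_i\theta^i(1-\theta)^{\nu-i}$. We have $\gamma_0=P(0)$ and $\gamma_\nu=P(1)$, and $P'$ has the coefficients $\nu(\gamma_{i+1}-\gamma_i)$.

\begin{Lemma}\label{bern}{\bf (Roots for monotone coefficients)}
Let $w,\gamma_0,\ldots,\gamma_\nu\in\cA$ with $\nu\ge1$ and $w\ge0$. Suppose that, wherever $w>0$,
$$\gamma_0\le\cdots\le\gamma_\nu,\qquad\gamma_0\le0\le\gamma_\nu,\qquad\gamma_0<\gamma_\nu.$$
At these points let $\theta$ be the unique zero in $[0,1]$ of the polynomial with Bernstein coefficients $\gamma_i$, and put $\theta:=0$ elsewhere. Then $w\theta\in\cA$.
\end{Lemma}
\pf Where $w>0$ the polynomial is strictly increasing on $[0,1]$, so $\theta$ is well defined and continuous there. Hence $w\theta$ is continuous and semialgebraic. Take variables $\mu_0,\ldots,\mu_{\nu+1}\ge0$, and impose $(\mu_{i-1},\mu_i,\mu_{i+1})\in Q$ for $i=1,\ldots,\nu$, together with
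\begin{equation}\label{mu}
\sum_{i=0}^{\nu+1}\binom{\nu+1}{i}\mu_i=w,\qquad
\sum_{i=0}^{\nu}\binom{\nu}{i}\gamma_i\mu_i=0,\qquad
\sum_{i=0}^{\nu}\binom{\nu}{i}\gamma_i\mu_{i+1}=0.
\end{equation}
The first equation bounds the $\mu_i$, so (M) applies. One solution is
\begin{equation}\label{geo}
\mu_i=w\vartheta^i(1-\vartheta)^{\nu+1-i}
\end{equation}
with $\vartheta=\theta$. It is the only one if $w=0$. Let $w>0$. For uniqueness it suffices to show that every solution has the form \eqref{geo} with $\vartheta\in[0,1]$, because adding the last two equations of \eqref{mu} then gives $\vartheta=\theta$.

If some $\mu_i$ vanishes, the inequalities $\mu_i^2\le\mu_{i-1}\mu_{i+1}$ force $\mu_1=\cdots=\mu_\nu=0$. Then $\gamma_0\mu_0=\gamma_\nu\mu_{\nu+1}=0$. Since $\gamma_0<\gamma_\nu$, one of $\mu_0,\mu_{\nu+1}$ vanishes, and \eqref{geo} holds with $\vartheta\in\{0,1\}$.

If all $\mu_i$ are positive, the second equation gives $\gamma_0<0<\gamma_\nu$. The ratios $\kappa_i:=\mu_{i+1}/\mu_i$ are nondecreasing. Let $l$ be the last index with $\gamma_l<0$. By \eqref{mu},
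$$\sum_{i=0}^\nu\binom{\nu}{i}\gamma_i\mu_i(\kappa_i-\kappa_l)=0,$$
and every term is nonnegative. Hence $\kappa_0=\kappa_l=\kappa_\nu$, and \eqref{geo} holds with $\vartheta=\kappa_0/(1+\kappa_0)$.

Finally, $w\theta=\sum_{i=0}^\nu\binom{\nu}{i}\mu_{i+1}$ and $(w\theta)^2=w\sum_{i=0}^{\nu-1}\binom{\nu-1}{i}\mu_{i+2}$, where the last product is allowed by (M). \epf

For $g\in\cA$ with $0\le g\le1$, the choice $w=1$ and $\gamma=(-g,-g,1-g)$ gives $\sqrt g\in\cA$. So $\cA$ is closed under square roots of nonnegative functions, and hence under $|\cdot|$, $\max$ and $\min$. The next proof uses the idea behind the virtual roots of \cite{GLM}: real roots are covered by continuous functions built from the roots of the derivatives.

\begin{Lemma}\label{roots}{\bf (All real roots)}
Let $P(r,y)$ be a polynomial that is monic of degree $\nu\ge1$ in $y$. There is a finite set $\Gamma\subset\cA$ such that, for each $r\in D$, all real roots of $P(r,\cdot)$ and of its derivatives of order less than $\nu$ belong to $\{\alpha(r)\mid\alpha\in\Gamma\}$.
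\end{Lemma}
\pf The case $\nu=1$ is clear. For $\nu>1$, take by induction such a set for $\nu^{-1}\partial_yP$, and add constants $\pm R$ that bound the roots of $P$ over $D$. Sort these functions pointwise by means of $\max$ and $\min$. Let $\alpha\le\alpha'$ be consecutive members of the sorted list, and put $w:=\alpha'-\alpha$. The Bernstein coefficients $\beta_0,\ldots,\beta_\nu$ of $\widetilde P(\theta):=P(r,\alpha+w\theta)$ lie in $\cA$.

Where $w>0$, none of $\widetilde P',\ldots,\widetilde P^{(\nu)}$ vanishes in $(0,1)$. We claim that each of them has Bernstein coefficients that are all nonnegative or all nonpositive. This is clear for the constant $\widetilde P^{(\nu)}$. If it holds for $\widetilde P^{(i+1)}$ with $i\ge1$, then the coefficients of $\widetilde P^{(i)}$ are monotone. They lie between $\widetilde P^{(i)}(0)$ and $\widetilde P^{(i)}(1)$, which do not have opposite signs. This proves the claim. Consequently $(\beta_i)$ is monotone and $\beta_0\ne\beta_\nu$. Put
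$$\beta_i':=(\beta_\nu-\beta_0)\beta_i,\qquad\gamma_i:=\beta_i'-\max(\beta_0',0)-\min(\beta_\nu',0).$$
Lemma~\ref{bern} applies and gives a function $\alpha+w\theta\in\cA$. If $P(r,\cdot)$ has a root in $(\alpha(r),\alpha'(r))$, then $\gamma_i=\beta_i'$ at $r$, and this function takes that root as its value. Let $\Gamma$ consist of the sorted list and these functions. \epf

\begin{Theorem}\label{enc}{\bf (Conic encoding of semialgebraic functions)}
Every continuous semialgebraic function on $D$ lies in $\cA$, and every bounded semialgebraic function on $D$ lies in $\cB$.
\end{Theorem}
\pf [{\bf Piecewise representation as a quotient}] Let $F:D\to\R$ be semialgebraic, and describe its graph by sign conditions on finitely many polynomials. For each $r\in D$, one of them, say $P$, vanishes at $(r,F(r))$ while $P(r,\cdot)\not\equiv0$. Otherwise the graph would contain a vertical interval. If $P(r,y)=\sum_{i\le\nu}P_i(r)y^i$ with $P_\nu(r)\ne0$, then $P_\nu(r)F(r)$ is a root of the monic polynomial
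$$y^\nu+\sum_{i<\nu}P_i(r)P_\nu(r)^{\nu-1-i}y^i.$$
Only finitely many pairs $(P,\nu)$ occur. By Lemma~\ref{roots}, $D$ is covered by finitely many semialgebraic sets of the form $\{a\ne0,\ aF=b\}$ with $a,b\in\cA$. Decomposing these, we obtain a finite cover of $D$ by sets
$$E=\{r\in D\mid g(r)=0,\ h_1(r)>0,\ldots,h_l(r)>0\},$$
with polynomials $g,h_i$, such that $a\neq0$ and $aF=b$ on $E$ for some $a,b\in\cA$. For each $E$ put $\omega:=\prod_i\max(h_i,0)\in\cA$.

\step{Continuous functions} If $F$ is continuous, then $\omega(aF-b)$ is continuous and vanishes wherever $g$ does. By Lemma~\ref{sa}(iii), for suitable $C$ and $N$ the inequalities
$$\pm\,\omega(r)\big(a(r)y-b(r)\big)\le C|g(r)|^{1/N}$$
hold for $y=F(r)$ throughout $D$. Their coefficients lie in $\cA$, since $N$ is a power of two, and on $E$ they force $y=F(r)$. Collecting them over the cover, Lemma~\ref{pin} gives $F\in\cA$.

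\step{Bounded functions} For $0\le f\in\cA$, consider the system $0\le y\le1$, $fy=f$, $(f,y,\sigma)\in Q$ in $y,\sigma$. It is always solvable. It forces $y=1$ where $f>0$ and $y=0$ where $f=0$. As $y^2=y$, the indicator of $\{f>0\}$ lies in $\cB$. Taking $f=g^2$ and $f=\omega$, we see that the indicator $\chi_E$ of $E$ lies in $\cB$. If $F$ is bounded, Lemma~\ref{pin} applied to the equations $\chi_E(ay-b)=0$ gives $F\in\cB$. \epf

\section{Robust Responses \& Ball Data Uncertainty}

We now turn encodings into followers. The objective will supply the required squares, and one extra variable will restore the Slater condition. Lifting the parameter to a strictly convex surface is in the spirit of inverse parametric programming \cite{BDN}.

\begin{Lemma}\label{append}{\bf (Appending constraints)}
Let a follower with solution map $Y$ be given, together with finitely many further constraints of the form in \eqref{Y} on variables $(z,z')$. Suppose that for each $x$ the set $Y'(x)$ of their solutions with $z\in Y(x)$ is nonempty. Then $x\mapsto Y'(x)\times\{0\}$ is the solution map of a follower that uses only the given uncertainty sets.
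\end{Lemma}
\pf Add a variable $e\ge0$ to the right-hand side of each further constraint, and minimize $d^\top z+e$. The optimal value is still $v(x)$, and it is attained exactly on $Y'(x)\times\{0\}$. A Slater point $z$ of the given follower, with $z'=0$ and $e$ large, verifies (LSC). \epf

For $N\ge1$, define
\begin{equation}\label{W}
W(x):=(2+\|x\|_1)^{2^N},\qquad r(x):=\frac{(1,x)}{W(x)},\qquad D:=r(\R^m)\cup\{0\}.
\end{equation}
Since $r(x)\to0$ as $\|x\|\to\infty$, the semialgebraic set $D$ is compact. Moreover, $r$ is a homeomorphism onto $D\setminus\{0\}$, with inverse $x_i=r_i/r_0$.

\begin{Lemma}\label{seed}{\bf (A follower that supplies squares)}
There is a determinate follower with disc uncertainty whose response is $W(x)\big(1,r(x),r(x)^2\big)$.
\end{Lemma}
\pf Put $x_0:=1$. Minimize the sum of the variables $\xi_i,t_i$ $(0\le i\le m)$ and $w_0,\ldots,w_N$ subject to
$$\xi_i\ge\pm x_i,\quad w_0\ge1+\sum_{i=0}^m\xi_i,\quad(1,w_{l-1},w_l)\in Q\ \ (1\le l\le N),\quad(w_N,\xi_i,t_i)\in Q.$$
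Choosing the $\xi_i$, then the $w_l$, then the $t_i$ large gives (LSC). Every feasible point satisfies $\xi_i\ge|x_i|$, $w_l\ge(2+\|x\|_1)^{2^l}$ and $t_i\ge x_i^2/w_N$. The function $w\mapsto w+(1+\|x\|^2)/w$ is strictly increasing for $w\ge W(x)$. So the unique solution has equality in all these bounds, whence $w_N=W$ and $t_i=Wr_i^2$. Finally, append the equations $z_i'=x_i$ by Lemma~\ref{append}, and note that $x_i=Wr_i$. \epf

Multiplying a conic system in $(r,t,\zeta)$ by $W>0$ gives a conic system in $(W,Wr,Wt,W\zeta)$. The last two lemmas therefore yield a second rule.
\begin{itemize}
\item[(F)] Suppose that a conic system has a nonempty solution set $S(r)$ in $\zeta$ for each $r\in D$ and $t=r^2$. Then $x\mapsto W(x)S(r(x))$ is the response of a follower with disc uncertainty. This follower is determinate if every $S(r)$ is a singleton.
\end{itemize}

\begin{Theorem}\label{ball}{\bf (Characterization of responses under ball uncertainty)}
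Let $F:\R^m\to\R^p$.

{\rm (i)} $F$ is the response of a follower with ball uncertainty if and only if it is semialgebraic and locally bounded.

{\rm (ii)} $F$ is the response of a determinate follower if and only if it is semialgebraic and continuous.

In both cases all uncertainty sets can be taken to be the unit disc.
\end{Theorem}
\pf $[\Longrightarrow]$ Use Lemma~\ref{basic} and, for (i), Corollary~\ref{locb} with Proposition~\ref{suff}(ii).

$[\Longleftarrow]$ The function $\tau\mapsto\sup_{\|x\|\le\tau}\|F(x)\|$ is finite and semialgebraic. It grows at most polynomially by Lemma~\ref{sa}(ii). Choose $N$ in \eqref{W} so that $F(x)/W(x)\to0$ as $\|x\|\to\infty$. Define $G:D\to\R^p$ by $G(r(x)):=F(x)/W(x)$ and $G(0):=0$. Then $G$ is bounded and semialgebraic, and it is continuous if $F$ is. Encode its components by Theorem~\ref{enc}, apply (F), and observe the coordinates that carry $W(x)G(r(x))=F(x)$. \epf

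\begin{Remark}{\rm The cube root and the real root $y$ of $y^5+y=x$ are responses of determinate followers. The sign function is a response, but not of a determinate follower. More generally, minimizing any continuous semialgebraic function on $\R^m$ is a robust bilevel {\it linear} program with no upper-level constraints, with disc uncertainty, with (LSC), and with a unique lower-level solution. We make no claim that the follower is small.}
\end{Remark}

We turn to set-valued responses. A set has {\it conic size} at most $k$ if it is a coordinate projection of the solution set of a conic system with at most $k$ conditions. The next proof relaxes cones along recession directions, a device used in \cite{LMT} to study weak infeasibility.

\begin{Lemma}\label{lift}{\bf (Compact representations)}
A nonempty compact set $S$ of conic size at most $k$ is the projection of the compact solution set of a conic system with at most $3k$ extra variables and at most $2^{3k}k$ conditions.
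\end{Lemma}
\pf Let $S$ be the projection of $T=\{(y,\zeta)\mid L_j(y,\zeta)\in Q,\ \forall j\}$. As $\zeta$ enters through $3k$ affine functions, we may assume that it has at most $3k$ components. Suppose that $T$ is unbounded. It has a recession direction $\rho\ne0$, whose $y$-part vanishes. Let $\rho_j\in Q$ be the image of $\rho$ under the linear part of $L_j$. A condition that holds at a point continues to hold in the direction $\rho$, so
$$T+\R\rho=\{(y,\zeta)\mid L_j(y,\zeta)\in Q+\R\rho_j,\ \forall j\}.$$
Define $T'$ as follows. Keep the $j$th condition if $\rho_j=0$, and delete it if $\rho_j\in{\rm int}\,Q$. In the remaining case, $Q+\R\rho_j=\{\lambda_j>0\}\cup\R\rho_j$ for a linear form $\lambda_j$, as in \eqref{tang}. If $\lambda_j\circ L_j$ vanishes on $T$, replace the condition by the two equations expressing $L_j\in\R\rho_j$. Otherwise replace it by $\lambda_j\circ L_j\ge0$.

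By convexity, some point of $T$ satisfies all these new inequalities strictly. The open segment from it to any point of $T'$ lies in $T+\R\rho$. Thus $T\subset T'\subset{\rm cl}(T+\R\rho)$, and $T'$ projects onto the closed set $S$. Since $T'+\R\rho=T'$, we may set to zero one component of $\zeta$ in which $\rho$ is nonzero. This step removes an extra variable and at most doubles the number of conditions. After at most $3k$ steps the solution set is compact. \epf

\begin{Theorem}\label{ballset}{\bf (Compact-valued responses under ball uncertainty)}
A map $\Phi:\R^m\rightrightarrows\R^p$ with nonempty compact values is the response of a follower with ball uncertainty if and only if its graph is semialgebraic, it is locally bounded, and its values have uniformly bounded conic size.
\end{Theorem}
\pf $[\Longrightarrow]$ The first two properties follow as in Theorem~\ref{ball}. A ball constraint has the form $\|\xi\|\le w$ with $\xi,w$ affine, and it is the projection of the system $(w,\xi_i,t_i)\in Q$, $\sum_it_i\le w$. Adding $d^\top z\le v(x)$ describes $Y(x)$ with a number of conditions independent of $x$.

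$[\Longleftarrow]$ As before, choose $N$ so that the sets $\Psi(r(x)):=\Phi(x)/W(x)$ and $\Psi(0):=\{0\}$ lie in one cube $[-R,R]^p$. Let $k$ bound their conic sizes. Apply Lemma~\ref{lift}, rescale the extra variables and the conditions, and pad with trivial ones. For each $r\in D$ this gives
$$\Psi(r)=\{y\in[-R,R]^p\mid\exists\zeta\in[-1,1]^{3k}:\ L_j^r(y,\zeta)\in Q,\ j=1,\ldots,2^{3k}k\},$$
where all coefficients of the affine maps $L^r_j$ lie in $[-1,1]$. This identity is a first-order condition on $r$ and the coefficients. By Lemma~\ref{sa}(i) the coefficients can be chosen semialgebraically in $r$, and by Theorem~\ref{enc} they then lie in $\cB$. Rule (M) turns the description into a conic system with constant coefficients, and (F) completes the proof. \epf

\section{Robust Responses under Spectrahedral Uncertainty}

Rule (M) multiplies only bounded variables, whereas \eqref{H} has no such restriction. In this section we determine what is gained by that difference. A set $S\subset\R^p$ has {\it semidefinite size} at most $N$ if, for some symmetric $N\times N$ matrices $M_i$,
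\begin{equation}\label{shadow}
S=\Big\{y\ \Big|\ \exists\zeta:\ M_0+\sum_{i=1}^py_iM_i+\sum_l\zeta_lM_{p+l}\succeq0\Big\}.
\end{equation}
We may always take $\zeta\in\R^{N(N+1)/2}$.

\begin{Theorem}\label{spec}{\bf (Characterization of responses under spectrahedral uncertainty)}
A map $\Phi:\R^m\rightrightarrows\R^p$ with nonempty values is the response of a follower if and only if its graph is semialgebraic and its values have uniformly bounded semidefinite size. In particular, every semialgebraic map $\R^m\to\R^p$ is a response.
\end{Theorem}
\pf $[\Longrightarrow]$ The graph is semialgebraic by Lemma~\ref{basic}. By \eqref{KU}, the constraints of \eqref{Y} together with $d^\top z\le v(x)$ give a representation \eqref{shadow} of $\pi Y(x)$ whose size does not depend on $x$.

$[\Longleftarrow]$ By Lemma~\ref{sa}(i), choose matrices $M_i(x)$ of a fixed size that represent $\Phi(x)$ and depend semialgebraically on $x$. Dividing them by $1+\sum_i\|M_i(x)\|$ makes them bounded. By Theorem~\ref{ball}(i), some follower has a response that lists every entry $g(x)$ of these matrices together with $g(x)^2$.

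Introduce variables $y,\zeta$. For each product $g(x)w$ in \eqref{shadow}, where $w$ is a component of $y$ or $\zeta$, introduce variables $z,\sigma$ and the constraint $H(g,g^2,w,z,\sigma)\succeq0$. By \eqref{H}, it forces $z=g(x)w$ and restricts nothing else but $\sigma$. Replacing each product by its variable $z$ makes \eqref{shadow} a linear matrix inequality with constant coefficients. All these constraints are robust linear constraints for $\Delta_3$ or $\Delta_N$. Append them by Lemma~\ref{append}, and observe $y$. \epf

The next result shows that there is no class of single-valued responses between those of Theorems~\ref{ball}(i) and \ref{spec}.

\begin{Theorem}\label{dich}{\bf (A dichotomy for uncertainty sets)}
Let $\mathcal U$ be a family of nonempty compact spectrahedra containing the unit disc. Consider the single-valued responses of followers whose uncertainty sets belong to $\mathcal U$.

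{\rm (i)} If every member of $\mathcal U$ is value-bounded, they are exactly the locally bounded semialgebraic maps.

{\rm (ii)} Otherwise, they are exactly the semialgebraic maps.
\end{Theorem}
\pf All responses are semialgebraic by Lemma~\ref{basic}. Part (i) follows from Corollary~\ref{locb} and Theorem~\ref{ball}(i).

For (ii), let $U\in\mathcal U$ fail to be value-bounded, with data $A,d$. By homogeneity, the values attained in \eqref{one} for $\|b\|\le1$ are unbounded below. They form a semialgebraic set, which therefore contains $(-\infty,-R]$ for some $R\ge1$. By Lemma~\ref{sa}(i) there is a semialgebraic map $\beta$ from $[R,\infty)$ to the unit ball such that \eqref{one} with $b=\beta(\tau)$ attains the optimal value $-\tau$.

Let $g:\R^m\to[R,\infty)$ be semialgebraic. The map $x\mapsto(b,\eta):=(\beta(g(x)),1/g(x))$ is bounded and semialgebraic, so it is the response of a follower with disc uncertainty. Append, in new variables $y,z'$, the constraints
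$$b-Az'\in K_U,\qquad y\le-d^\top z',\qquad(y,1,\eta)\in Q.$$
The first two are solvable in $z'$ exactly when $y\le g(x)$, and the third says that $y\ge g(x)$. Hence $g$ is a response.

The construction applies to finitely many such functions at once. Each component $F_i$ of a semialgebraic map is the difference of two of them, namely $R+|F_i|+F_i$ and $R+|F_i|$. Appending equations for these differences finishes the proof. \epf

\begin{Example}{\bf (The importance of value-boundedness)} {\rm The program
$$\min\{\xi+t\mid\xi\ge\pm x,\ (1,\xi,t)\in Q\}$$
has the unique solution $(\xi,t)=(|x|,x^2)$. Append
$$H(\xi,t,y,\chi,\sigma_1)\succeq0,\qquad H(\xi,t,\chi,\xi,\sigma_2)\succeq0,\qquad(\xi,y,\sigma_3)\in Q.$$
By \eqref{H}, the first two constraints say that $\chi=|x|y$ and $|x|=|x|\chi$. The third forces $y=0$ when $x=0$. The response is therefore $y=1/|x|$ for $x\ne0$, and $y=0$ for $x=0$. This follower satisfies (LSC) and has the continuous optimal value $|x|+x^2$, yet its response is unbounded near the origin. By Corollary~\ref{locb}, no combination of polytopes, balls and spectrahedra of dimension at most four reproduces it.

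In particular, the cone of $3\times3$ positive semidefinite matrices is not the projection of a conic system. This is a theorem of Fawzi \cite{Fawzi}, who proved it by a different method, using slack matrices.}
\end{Example}

\section{Appendix: Spectrahedra of Dimension at Most Four}

Here we complete the proof of Proposition~\ref{suff}, keeping its notation.

\medskip
\noindent{\bf Proof of Proposition~\ref{suff}(iii).} Assume the normal form \eqref{KU} with $s\le4$. Put
$$M(\lambda):=\lambda_0I+\sum_{i=1}^s\lambda_iM_i,\qquad G:=\{\lambda\in V^\perp\mid M(\lambda)\succeq0\}.$$
Then $G$ is the dual cone of $K+V$. We verify \eqref{h} in three cases, which are exhaustive because $\dim V\ge2$ implies $\dim V^\perp\le3$.

\step{The case $\dim V\le1$} If $c\perp V$, then $h(b)=c^\top b$. Otherwise $V=\R\rho$ with $c^\top\rho=1$. If the supremum is ever attained, then $\rho\notin K$. So $\lambda^\top\rho<0$ for some $\lambda=(1,u)$ with $u\in U$. Now $b+t\rho\in K$ implies $t\le\lambda^\top b/|\lambda^\top\rho|$, which gives \eqref{h}.

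\step{The case $\dim V\ge2$ and $\dim G\le2$} The cone $G$ is polyhedral, and hence so is ${\rm cl}(K+V)$. Thus $K+V$ is the union of its interior and its intersections with the finitely many facets of its closure. Modulo $V$, these intersections are convex cones of dimension at most two. Each such cone is a finite union of relatively open convex cones, so \eqref{star} holds.

\step{The case $\dim V\ge2$ and $\dim G=3$} Now $G$ spans $V^\perp$. Take $\bar\lambda$ in the relative interior of $G$. For $\lambda\in V^\perp$ and small $\epsilon>0$ we have $M(\bar\lambda)\pm\epsilon M(\lambda)\succeq0$, and so $\ker M(\bar\lambda)\subset\ker M(\lambda)$. Split vectors as $\xi=(\xi',\xi'')$ along the range and the kernel of $M(\bar\lambda)$.

Let $k$ attain $h(b)$, and let it correspond to $Z=\sum_l\xi_l\xi_l^\top$ in \eqref{KU}. From
$$\bar\lambda^\top b=\bar\lambda^\top k=\sum_l\xi_l^\top M(\bar\lambda)\xi_l$$
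we obtain $\sum_l\|\xi_l'\|^2\le C_1\|b\|$, with $C_1$ independent of $b$. Changing the $\xi_l''$ does not alter $\lambda^\top k$ for any $\lambda\in V^\perp$, so it keeps $k$ in $K\cap(b+V)$. Hence each $\xi_l''$ maximizes $\xi_l^\top B\xi_l$ for fixed $\xi_l'$, where $B:=M(c)$. In block notation, stationarity reads $B_{21}\xi_l'+B_{22}\xi_l''=0$. With $B_{22}^\dagger$ the pseudoinverse, it follows that
$$h(b)=\sum_l\xi_l^\top B\xi_l=\sum_l\xi_l'^\top\big(B_{11}-B_{12}B_{22}^\dagger B_{21}\big)\xi_l'\le C_1\big\|B_{11}-B_{12}B_{22}^\dagger B_{21}\big\|\,\|b\|.$$
This is \eqref{h}. \epf

\begin{thebibliography}{99}
\small
\bibitem{BDN} M. Baes, M. Diehl and I. Necoara, Every continuous nonlinear control system can be obtained by parametric convex programming, {\it IEEE Trans. Automat. Control} 53 (2008), 1963--1967.

\bibitem{BHKM} A. Bellon, D. Henrion, V. Kungurtsev and J. Mare\v{c}ek, Parametric semidefinite programming: geometry of the trajectory of solutions, {\it Math. Oper. Res.}, doi:10.1287/moor.2021.0097.

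\bibitem{BEN} A. Ben-Tal, L. El Ghaoui and A. Nemirovski, {\it Robust Optimization}, Princeton University Press, 2009.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, {\it Real Algebraic Geometry}, Springer, 1998.

\bibitem{BLPV} J. Bolte, T. L\^e, E. Pauwels and S. Vaiter, Geometric and computational hardness of bilevel programming, arXiv:2407.12372.

\bibitem{CJ} T. D. Chuong and V. Jeyakumar, Robust global solutions of bilevel polynomial optimization problems with uncertain linear constraints, arXiv:1601.06464.

\bibitem{Dempe} S. Dempe, {\it Foundations of Bilevel Programming}, Kluwer, 2002.

\bibitem{vdD} L. van den Dries, {\it Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{Fawzi} H. Fawzi, On representing the positive semidefinite cone using the second-order cone, {\it Math. Program.} 175 (2019), 109--118.

\bibitem{GLM} L. Gonz\'alez-Vega, H. Lombardi and L. Mah\'e, Virtual roots of real polynomials, {\it J. Pure Appl. Algebra} 124 (1998), 147--166.

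\bibitem{HGL} A. Hempel, P. J. Goulart and J. Lygeros, Every continuous piecewise affine function can be obtained by solving a parametric linear program, {\it Proc. European Control Conference} (2013), 2657--2662.

\bibitem{Jin} M. Jin, V. Khattar, H. Kaushik, B. Sel and R. Jia, On solution functions of optimization: universal approximation and covering number bounds, arXiv:2212.01314.

\bibitem{LMT} B. F. Louren\c{c}o, M. Muramatsu and T. Tsuchiya, Weak infeasibility in second order cone programming, {\it Optim. Lett.} 10 (2016), 1743--1755.

\bibitem{RG} M. Ramana and A. J. Goldman, Some geometric results in semidefinite programming, {\it J. Global Optim.} 7 (1995), 33--50.
\end{thebibliography}
\end{document}
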